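# Bits for Page-Ins: The Exchange Rate of Sound KV-Cache Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified KV cache pays for accuracy in resident bits and in exact keys paged in from a backing store. We ask how many bits the page-ins replace. Take $S$ keys of dimension $d$, with keys and queries of norm at most $\sqrt d$. Require attention within total variation $\tau\le1/4$ on all queries at once, using at most $n\ge1$ page-ins per query. Put

$$b_n=\log_2\frac{\sqrt d}{\min\{\tau\sqrt n,\ \tau\sqrt d,\ \ln 2n\}} .$$

*Gating*: dithered rounding, followed by paging in the $n$ highest-scoring keys, succeeds with high probability at $b_n+O(1)$ bits per coordinate, for any context length. It has an explicit runtime meter that is valid for adaptive queries.

*Optimality*: for large $d$, with $\log_2(S/\tau)\le\sqrt d/\ln^2d$ and $n\le S/d^2$, at least $b_n-O(1)$ bits are necessary. This holds for arbitrary encoders and adaptive reads when $n\le d$ or $\tau\sqrt d\le\ln 2n$. In the remaining range we prove it for gates that infer nothing about unread keys from the keys they read.

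*Separation*: for the same $d,S,\tau$, a certificate that bounds each token's error separately needs $\log_2(\sqrt d/\tau)-O(1)$ bits even with $S/\ln(d/\tau)$ page-ins. Plain rounding reaches that rate with none.

## 1 Introduction

Certified KV-cache systems keep quantized keys on the GPU and exact keys in host memory. When an error bound is too large, they fetch exact keys and recompute [1, 2, 3]. A designer can therefore meet a tolerance either by storing more bits or by fetching more keys. Both costs have been measured. To our knowledge, the optimal tradeoff between them has not been studied.

WitCert, by Wei, Liu, Wang and Wang [1], shows what is at stake. Its Tier A bounds each logit error by Cauchy–Schwarz and holds for every query. Its Tier B uses dither to replace that worst-case factor $\sqrt d$ by the square root of a logarithm, but requires the query to be independent of the dither. Free-running decoding violates this requirement. Up to that logarithm, the tiers differ by $\frac12\log_2 d$ bits per coordinate.

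Our question is: **how much of this difference can $n$ page-ins recover, if the guarantee must hold for every query?** At first, each quadrupling of $n$ saves one bit. The gain stops near $n=d$, or slows to $\log_2\ln n$ earlier if the softmax exponential takes over. For $\tau\le\ln(2d)/\sqrt d$, a budget of $d$ page-ins recovers the whole difference up to a constant, however long the context. A certificate built from per-token bounds recovers only a constant.

**Terminology.** As in [1], a *witness* is a stored error summary, a *meter* is a runtime upper bound on total variation (TV), and a *gate* decides what to fetch. One *page-in* reads one exact key.

Contributions: (1) a meter for the dithered quantizer that holds for all bounded queries on a single event, with no witness and no dependence on context length (Sec. 4); (2) lower bounds matching its rate to an additive constant, under the conditions of Theorem 1 (Sec. 5); (3) a worst-case obstruction for all per-token witnesses (Theorem 2), which a deterministic scheme with one short shared witness avoids (Corollary 1).

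## 2 Related Work

**Certified compression.** Calver [2] keeps exact keys in a second tier and promotes the blocks with the largest estimated attention mass. WitCert [1] adds residual witnesses and the dithered certificate, and leaves both adaptive queries and better witnesses open. KeyWi [3] tightens the witness with signed residual coefficients. The deterministic TV bounds of all three rest on per-token logit intervals, the case treated by Theorem 2. Our gate is the familiar one of rescoring the top keys. The contribution is its analysis and optimality.

**Storage and read budgets.** Balasubramanian, Bhandari and Kasiviswanathan [4] give the closest minimax formulation. They charge every bit read from one encoded vector and measure mean-squared inner-product error for a fixed query. Here resident bits are free to read, page-ins are shared across the cache, and accuracy is simultaneous over queries. Li [5] certifies sampled attention using fresh randomness at each step, and lower-bounds the number of values read when all keys are known. The capped weights of Sec. 4 appear there as sampling probabilities.

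**Compression without a backing store.** Optimal rates for quantized inner products are studied in [6, 7], and space bounds for attention outputs in [8, 9]. Proposition 1 extends the usual rate–distortion floor to gates with page-ins.

**Techniques.** Our model is a systematic data structure [10]. Matrix–vector lower bounds in that model appear in [11, 12]. We use cell sampling [13], and the device of hiding a small set inside a random one [14]. The upper bound uses classical dither theory [15] and PAC-Bayesian smoothing, as applied to random matrices in [16]. Corollary 1 uses Newman's argument [17].

## 3 A Tempting Exchange Rate, and the Correct One

**Setup and notation.** A cache is $K=(k_0,\dots,k_{S-1})$ with $k_t\in\mathbb R^d$ and $\|k_t\|\le\sqrt d$. We absorb the softmax scale into the query, so $u=q/\sqrt d$ has $\|u\|\le1$. The weights are $w_t=e^{\langle u,k_t\rangle}$, and attention is $p=w/\|w\|_1$. For positive vectors, the triangle inequality gives

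$$\mathrm{TV}\Big(\frac{w}{\|w\|_1},\frac{w'}{\|w'\|_1}\Big)\le\frac{\|w-w'\|_1}{\|w\|_1}.\tag{1}$$

Throughout, $0<\tau\le1/4$, and $C$ denotes absolute constants that may change between occurrences.

A *$(b,n)$-scheme* consists of a free random seed, an encoder and a gate. The encoder maps the seed and the whole cache to one of at most $2^{bSd}$ strings. Any witnesses are part of this string. The gate sees the seed, the string and $u$. It reads at most $n$ exact keys adaptively and outputs a distribution $\hat p$. The answer is *accurate* if $\mathrm{TV}(p,\hat p)\le\tau$. Computation is unrestricted, and all maps and events are assumed measurable.

- A scheme is *fixed-query* if, for each $K$ and $u$, its answer is accurate with probability at least $2/3$.
- A scheme is *all-query* if each seed has a set of *covered* caches, on which the answer is accurate for every $u$, and each cache is covered with probability at least $2/3$.

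Fix a seed and a string. Their *cell* is the set of covered caches encoded by that string. The *candidates* for token $t$ are the values of $k_t$ that occur in the cell. Two subclasses of all-query schemes are defined by conditions on every covered cache and every query.

- A scheme is *local* if its answer stays accurate when any one unread key is replaced by any of its candidates.
- A scheme is *token-wise* if its answer stays accurate when all unread keys are so replaced at once.

Locality excludes, for example, decoding an unread key from stored parities and the keys just read. A gate that certifies $\mathrm{TV}\le\tau$ by Tier A is token-wise: the witness confines each key to a set, and the bound holds on the product of these sets.

**The tempting rate.** Let the quantization residuals have norm $c$ and random directions. A typical query sees logit errors of order $c/\sqrt d$. After the top $n$ keys are paged in, each remaining token has estimated mass at most about $1/n$. A query can correlate with $n$ residuals at strength about $c/\sqrt n$ each. Linearizing softmax thus suggests that $c\approx\tau\sqrt{\min(n,d)}$ is tolerable.

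**Why it fails.** Take $n+1$ tokens, all reconstructed as $0$, and a unit query $u$. Suppose the $n$ keys read are exactly $0$ and the unread key is $cu$. Linearization predicts an error near $c/n$. The true error is

$$\frac{e^c}{n+e^c}-\frac1{n+1},$$

which is almost $1/2$ already at $c=\ln n$. This suggests a third constraint. Set

$$c_n=\min\{\tau\sqrt n,\ \tau\sqrt d,\ \ln2n\},\qquad b_n=\log_2(\sqrt d/c_n).$$

The lower bounds assume the following range, where $d_*$ is a sufficiently large absolute constant:

$$d\ge d_*,\qquad S\ge d^2,\qquad \log_2(S/\tau)\le\sqrt d/\ln^2d.\tag{R}$$

**Theorem 1 (Exchange rate).**

*(a) For all $d$ and $1\le n\le S$, there is a local all-query scheme with $b\le b_n+C$. It covers each cache with probability at least $1-2e^{-2d}$.*

*(b) Assume (R) and $1\le n\le S/d^2$. If $n\le d$ or $\tau\sqrt d\le\ln2n$, every all-query scheme has $b\ge b_n-C$.*

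*(c) Assume (R) and $1\le n\le S/d^2$. Every local all-query scheme has $b\ge b_n-C$.*

**Theorem 2 (Per-token witnesses).** *Assume (R) and $n\le S/\ln(d/\tau)$. Every token-wise scheme has $b\ge\log_2(\sqrt d/\tau)-C$.*

**Proposition 1 (Fixed-query floor).** *Assume (R) and $n\le S/d^2$. Every fixed-query scheme has $b\ge\log_2(1/\tau)-C$.*

The last two bounds are attained without page-ins (Sec. 4.2). Under (R), the optimal rates are therefore as follows.

| Guarantee | Page-ins | Bits per coordinate, $\pm O(1)$ |
|---|---|---|
| Token-wise | $0\le n\le S/\ln(d/\tau)$ | $\log_2(\sqrt d/\tau)$ |
| All-query | $1\le n\le d$ | $\log_2\big(\sqrt d/\min\{\tau\sqrt n,\ln2n\}\big)$ |
| All-query, local | $d<n\le S/d^2$ | $\log_2\max\{1/\tau,\ \sqrt d/\ln2n\}$ |
| Fixed-query | $0\le n\le S/d^2$ | $\log_2(1/\tau)$ |

## 4 The Capped-Weight Meter: One Event for All Queries

### 4.1 The certificate

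**Subtractive dither.** Fix a step $s\le1$ and set

$$\hat k_t=s\big(\mathrm{round}(k_t/s+\xi_t)-\xi_t\big),$$

where $\xi_t$ is fresh and uniform on $[-\frac12,\frac12)^d$. The key $k_t$ may depend on all earlier dither. Given the past and $k_t$, the residual $r_t=\hat k_t-k_t$ is uniform on $[-s/2,s/2]^d$ [15]. With $\sigma^2=s^2/12$, it satisfies

$$\mathbb E e^{\langle x,r_t\rangle}\le e^{\sigma^2\|x\|^2/2},\qquad \|r_t\|\le\sigma\sqrt{3d}.$$

Write $\varepsilon_t=\langle u,r_t\rangle$ and $\hat w_t=w_te^{\varepsilon_t}$. For a cap $\theta>0$, define

$$a_t=\min(1,w_t/\theta),\qquad A=\sum_ta_t,\qquad \hat A=\sum_t\min(1,\hat w_t/\theta).$$

The gate can compute $\hat A$ from the resident cache. For $\delta\in(0,1)$, put $D=2d+\ln(30/\delta)$.

**Lemma 1 (Capped error energy).** *With probability at least $1-\delta$, simultaneously for every cache length, every $\|u\|\le1$ and every $\theta>0$,*

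$$V:=\sum_ta_t\varepsilon_t^2\le\sigma^2\|u\|^2(7A+10D).$$

*Proof.* Let $v$ be a unit vector, $a\in[0,1]$, and $g$ a standard Gaussian. Conditionally on the past and $k_t$,

$$\mathbb E e^{a\langle v,r_t\rangle^2/4\sigma^2}=\mathbb E\,\mathbb E_g e^{g\sqrt{a/2}\,\langle v,r_t\rangle/\sigma}\le\mathbb E_ge^{ag^2/4}=(1-a/2)^{-1/2}\le e^{0.35a}.$$

Hence, for fixed $v$, $\theta$ and $u'\in\mathbb R^d$,

$$L(u',v,\theta)=\exp\sum_ta_t(u',\theta)\Big(\frac{\langle v,r_t\rangle^2}{4\sigma^2}-0.35\Big)$$

is a nonnegative supermartingale in the cache length.

Let $\mathcal V$ be a $\frac23$-net of the unit sphere with $|\mathcal V|\le4^d$. Let $\Theta=\{e^{j/10}:j\in\mathbb Z,\ |j|\le\lceil10\sqrt d\rceil\}$, so $|\Theta|\le23\sqrt d$. Average $L$ over $u'\sim N(0,I/d)$ and sum over $\mathcal V\times\Theta$. By Ville's maximal inequality, with probability at least $1-\delta$ this sum never exceeds $|\mathcal V||\Theta|/\delta$. Work on this event.

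Suppose first that $\min\Theta\le\theta\le\max\Theta$, and round $\theta$ down to $\theta'\in\Theta$. We use the variational inequality

$$\mathbb E_Q\ln L\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}L$$

with $Q=N(u,I/d)$ and $Q_0=N(0,I/d)$. Their divergence is at most $d/2$. Writing $\bar a_t=\mathbb E_Qa_t(u',\theta')$, we obtain for every $v\in\mathcal V$

$$\sum_t\bar a_t\Big(\frac{\langle v,r_t\rangle^2}{4\sigma^2}-0.35\Big)\le\frac d2+d\ln4+\ln\frac{23\sqrt d}{\delta}\le D.$$

Under $Q$, each logit moves by a centered Gaussian $Z$ of variance at most $1$. Jensen's inequality gives both

$$\bar a_t\ge a_t\,\mathbb Ee^{\min(0,Z)}\ge a_te^{-1/\sqrt{2\pi}}\ge\tfrac23a_t
\qquad\text{and}\qquad
\bar a_t\le e^{1/2+1/10}a_t.$$

Thus $G=\sum_ta_tr_tr_t^\top$ satisfies $v^\top Gv\le6\sigma^2(0.64A+D)$ on $\mathcal V$. Some $v\in\mathcal V$ has inner product at least $7/9$ with a top unit eigenvector of $G$. Since $G\succeq0$,

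$$\|G\|\le(9/7)^2\cdot6\sigma^2(0.64A+D)\le\sigma^2(7A+10D).$$

The claim follows from $V=u^\top Gu$.

For $\theta\le\min\Theta$, all $a_t$ equal $1$, as they do at $\min\Theta$. For $\theta\ge\max\Theta$, the $a_t$ equal their values at $\max\Theta$ times a common factor at most $1$. The inequality persists in both cases. ∎

Put $\varsigma=\sigma\|u\|$, $c=\varsigma\sqrt{3d}$ and $\psi(c)=(e^c-1-c)/c^2$, with $\psi(0)=\frac12$. Define

$$\nu(x)=\varsigma^2(7+10D/x),\qquad\eta(x)=\sqrt{\nu(x)}+\psi(c)\,\nu(x).$$

**Theorem 3 (All-query meter).** *On the event of Lemma 1, the following holds for every cache length, every $\|u\|\le1$ and every $\theta>0$. Page in any set $P\supseteq\{t:\hat w_t>\theta\}$. Let $\hat p$ be proportional to $w_t$ on $P$ and to $\hat w_t$ elsewhere. If $\eta(\hat A)<1$, then*

$$\mathrm{TV}(p,\hat p)\le\frac{\eta(\hat A)}{1-\eta(\hat A)}.$$

*Proof.* Let $\Delta=\sum_ta_t(e^{|\varepsilon_t|}-1)$. For $t\notin P$ we have $\hat w_t\le\theta$, so

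$$|w_t-\hat w_t|=\min(w_t,\hat w_t)(e^{|\varepsilon_t|}-1)\le\theta a_t(e^{|\varepsilon_t|}-1).$$

Also $\|w\|_1\ge\theta A$, and $\min(1,\hat w_t/\theta)$ is within a factor $e^{|\varepsilon_t|}$ of $a_t$. With (1), these facts give

$$\mathrm{TV}(p,\hat p)\le\Delta/A,\qquad\hat A\le A+\Delta.\tag{2}$$

We have $|\varepsilon_t|\le c$, and $e^x-1\le x+\psi(c)x^2$ on $[0,c]$. Cauchy–Schwarz and Lemma 1 yield

$$\Delta\le\sqrt{AV}+\psi(c)V\le A\,\eta(A).$$

The function $\eta(x)$ is nonincreasing and $x\eta(x)$ is nondecreasing. Hence $\Delta\le\eta(\hat A)\max(A,\hat A)\le\eta(\hat A)(A+\Delta)$. Solving for $\Delta/A$ finishes the proof. ∎

Two remarks. (i) *Adaptivity*: the query may depend on the dither in any way. The failure budget is spent once per key cache, however many steps are decoded. (ii) *Diffuse heads*: at $\theta=\max_t\hat w_t$, nothing has to be paged in, and $\hat A$ is the reciprocal of the largest compressed attention probability. Page-ins serve to lower the cap until $\hat A$ is large enough.

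### 4.2 The rate

*Proof of Theorem 1(a).* Take $s=\kappa c_n/\sqrt d$ for a small absolute constant $\kappa\le1/12$. Then $s\le\kappa\tau$ and $\|r_t\|\le\bar c:=\kappa c_n/2$.

**Storage.** Each integer code vector has $\ell_1$ norm at most $d/s+d$. For each coordinate, store a sign, $\lceil\log_2(1/s)\rceil$ low bits, and the quotient in unary. This takes at most $d(\log_2(1/s)+5)$ bits per key, so $b\le b_n+C$.

**Gate.** Page in the $n$ keys with the largest $\hat w_t$, and let $\theta$ be the $n$-th largest value. Then $\hat A\ge n$. Apply Lemma 1 with $\delta=e^{-2d}$, so $D\le8d$. We show that

$$\Delta\le C\kappa\tau A,\tag{3}$$

with $C$ independent of $\kappa$.

*Case $n\le d^3$.* Here

$$\sqrt{\nu(n)}\le\frac{3\kappa c_n}{\sqrt{\min(n,d)}}\le3\kappa\min\Big\{\tau,\frac{\ln2n}{n^{1/6}}\Big\},\qquad\psi(c)\le e^{\bar c}\le(2n)^\kappa.$$

For small $\kappa$ this gives $\psi(c)\sqrt{\nu(n)}\le1$, and so $\eta(\hat A)\le6\kappa\tau$. The proof of Theorem 3 gives (3).

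*Case $n>d^3$.* We need a second event, which controls $U=\sum_ta_te^{2|\varepsilon_t|}$. For fixed $(u,\theta)$, the terms $a_te^{2|\varepsilon_t|-2\bar c}$ lie in $[0,1]$ and have conditional means at most $3a_te^{-2\bar c}$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\exp\big(e^{-2\bar c}(U-6A)\big)\le1.$$

Apply Markov's inequality and a union bound over $\Theta$ and a $d^{-1/2}$-net of the unit ball, of size at most $(3\sqrt d)^d$. Moving $u$ to the net changes each logit and each $\varepsilon_t$ by at most $1$. Other caps are handled as in Lemma 1. Thus, with probability at least $1-e^{-2d}$,

$$U\le C(A+e^{2\bar c}d^2)\le C(A+n)\qquad\text{for all }u,\theta.$$

Since $e^x-1\le xe^x$, we get $\Delta\le\sqrt{VU}\le C\sigma(A+n)$. Now $\sigma\le\kappa\tau$ and $n\le A+\Delta$ give (3).

Call a cache covered when the events just used hold. Accuracy follows from (2) and (3) for small $\kappa$.

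**Locality.** For small $\kappa$ we have $\Delta\le A/2$, and hence $A\ge n/2$. Any candidate for an unread key has the same reconstruction as that key. Its weight therefore differs from $\hat w_t$ by at most $\theta(e^{\bar c}-1)\le2\kappa\tau n\theta$. The served weights sum to at least $\theta(A-\Delta)$. By (1), the error after the replacement is at most

$$\frac{\Delta+2\kappa\tau n}{A-\Delta}\le C\kappa\tau\le\tau.\qquad∎$$

The first and last rows of the table are simpler. Rounding with $s=\tau/\sqrt d$ keeps every logit error below $\tau/2$, which is token-wise by (1). Dithering with $s=\kappa\tau$ gives $\mathbb E\,\mathrm{TV}\le\max_t\mathbb E(e^{|\varepsilon_t|}-1)\le C\kappa\tau$, which is fixed-query by Markov's inequality.

**Corollary 1 (One shared witness).** *Under (R), for $1\le n\le S$, some deterministic scheme with $b\le b_n+C$ is accurate on every cache and every query.*

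*Proof.* Round each key to a $\tau/4$-net of the ball of radius $\sqrt d$. By (1), this changes attention by at most $\tau/2$. There are at most $(1+8\sqrt d/\tau)^{Sd}$ rounded caches.

Use Theorem 1(a) with tolerance $\tau/2$. By a union bound, some fixed list of $O(Sd\ln(d/\tau))$ seeds contains a covering seed for every rounded cache. The encoder stores the index of such a seed, and the gate rounds each key it reads to the net. Under (R), the index costs $O(\log S)$ bits for the whole cache. ∎

The gap between Theorems 1 and 2 therefore remains when no failure probability is allowed. Corollary 1 is an existence statement; we give no efficient way to find the index.

## 5 Lower Bounds: Counting the Caches in a Cell

Assume (R) throughout this section.

### 5.1 Hard caches and two lemmas

**Sink, address and payload.** Let $J=\lceil\log_2S\rceil$, $d_0=d-J-1$ and $\alpha=\sqrt{d/(2J)}$. Fix an integer $2\le N\le d/\tau$, to be chosen in each proof. By (R), both $J+1$ and $\ln N$ are at most $\sqrt d$. A *hard cache* has keys

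$$k_0=(\sqrt d,0,0),\qquad k_t=(0,\ \alpha\,\mathrm{bits}(t),\ x_t)\quad(1\le t<S).$$

Here $\mathrm{bits}(t)\in\{0,1\}^J$ is the binary expansion of $t$. The *payload* $x_t$ ranges over the grid $\frac1{2N}\{0,\dots,N-1\}^{d_0}$. All keys have norm at most $\sqrt d$, and there are at least $e^{Sd(\ln N-2)}$ hard caches. Token $0$ is the *sink*. Its key never varies, so we ignore reads of it.

**Tests.** For $m=2^j$ with $0\le j\le J$, partition the tokens $t\ge1$ into *groups* by their top $J-j$ bits. There are at most $2S/m$ groups. Put $M=2000m$, and let $\mu$ be the uniform law on the ball of radius $\frac12$ in $\mathbb R^{d_0}$.

For a group $g$ and a point $y$ of this ball, define a query $u(g,y)$ as follows.

- Its payload part is $y$.
- Each of its top $J-j$ address coordinates is $+(\ln J)/\alpha$ if the corresponding bit of $g$ is $1$, and $-(\ln J)/\alpha$ otherwise. The other address coordinates vanish.
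- Its first coordinate is $(o_g\ln J+\ln M)/\sqrt d$, where $o_g$ counts the ones in the prefix of $g$.

By (R),

$$\|u(g,y)\|^2\le\tfrac14+\frac{2J^2\ln^2J+(J\ln J+\ln M)^2}{d}\le1.$$

After division by the common factor $J^{o_g}$, the weights are

$$w_0=M,\qquad w_t=J^{-\mathrm{dist}(t,g)}e^{\langle y,x_t\rangle},$$

where $\mathrm{dist}(t,g)$ is the Hamming distance between the two prefixes.

The *test* $(g,y)$ is the pair of queries $u(g,\pm y)$. It reads at most $2n$ keys. It is *calm* if both answers have $\hat p_0\ge\frac12$.

**Lemma 2 (What a test determines).**

*(a) Fix a hard cache and a group. With $\mu$-probability at least $0.99$, both queries of the test have $p_0\ge\frac34$. In that case accurate answers make the test calm.*

*(b) Suppose the answers to a calm test $(g,y)$ are accurate for two hard caches, with payloads $x_t$ and $x'_t$. Then*

$$\sum_{t\in g}|\langle y,x_t-x'_t\rangle|\le24\tau M,\qquad\max_{t\in g}|\langle y,x_t-x'_t\rangle|\le2\ln4M.$$

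*Proof.* (a) Comparison of even moments with a Gaussian gives $\mathbb E_\mu e^{\langle y,x_t\rangle}\le e^{\|x_t\|^2/(8d_0)}\le e^{1/32}$. Also $\sum_{t\ge1}J^{-\mathrm{dist}(t,g)}\le m(1+1/J)^J\le em$. So $\mathbb E\sum_{t\ge1}w_t\le3m$. For each sign, this sum exceeds $M/3$ with probability at most $9/2000$.

(b) For either cache and either sign, accuracy gives $p_0\ge\frac14$. Thus $w_t=Mp_t/p_0\le4M$. Using both signs, $|\langle y,x_t\rangle|\le\ln4M$ for $t\in g$, and likewise for $x'_t$. This proves the second bound.

For the first bound,

$$\sum_t\Big|\frac{p_t}{p_0}-\frac{\hat p_t}{\hat p_0}\Big|\le\frac{2\tau}{\hat p_0}+\frac{\tau}{p_0\hat p_0}\le12\tau.$$

So the weights of the two caches differ by at most $24\tau M$ in $\ell_1$, for each sign. Now sum over $t\in g$ the inequality

$$|z-z'|\le|\sinh z-\sinh z'|\le\tfrac12\big(|e^z-e^{z'}|+|e^{-z}-e^{-z'}|\big).\qquad∎$$

The next lemma converts such constraints into a count. It uses the Blaschke–Santaló inequality [18]: an origin-symmetric convex body $H\subset\mathbb R^{d_0}$ and its polar satisfy $\mathrm{vol}(H)\,\mathrm{vol}(H^\circ)\le\beta^2$. Here $\beta\le(C/\sqrt d)^{d_0}$ is the volume of the unit ball.

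**Lemma 3 (Counting).** *Let $Y$ be a subset of the ball of radius $\frac12$ with $\mu(Y)\ge\pi>0$, and put $\|z\|_Y=\sup_{y\in Y}|\langle y,z\rangle|$. Let $\mathcal X$ be a nonempty set of $\ell\times d_0$ matrices whose rows are payloads, and let $O$ be an orthogonal $\ell\times\ell$ matrix. Suppose that for all $X,X'\in\mathcal X$, every row of $O(X-X')$ has $\|\cdot\|_Y\le\rho$. Then*

$$\ln|\mathcal X|\le\ell d\ln\big(C(1+N\rho/\sqrt d)\big)+\ell\ln(1/\pi).$$

*Proof.* The unit ball $Y^\circ$ of $\|\cdot\|_Y$ is the polar of the closed convex hull of $Y\cup-Y$. That hull has volume at least $\pi2^{-d_0}\beta$. Hence $\mathrm{vol}(Y^\circ)\le(C/\sqrt d)^{d_0}/\pi$.

Fix $X'\in\mathcal X$. The cubes $X-X'+[0,\frac1{2N})^{\ell\times d_0}$, for $X\in\mathcal X$, are disjoint. An offset $E$ in such a cube has

$$\sum_i\|(OE)_i\|_Y\le\sqrt\ell\,\|E\|_F\le\ell\sqrt d/N.$$

So all the cubes lie in $\{Z:\sum_i\|(OZ)_i\|_Y\le\ell\rho'\}$, where $\rho'=\rho+\sqrt d/N$. The map $Z\mapsto OZ$ preserves volume, so this set has volume at most

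$$e^{\ell d_0}\Big(\int e^{-d_0\|z\|_Y/\rho'}\,dz\Big)^\ell
=e^{\ell d_0}\Big(d_0!\,(\rho'/d_0)^{d_0}\,\mathrm{vol}(Y^\circ)\Big)^\ell
\le\Big(\frac{C\rho'}{\sqrt d}\Big)^{\ell d_0}\pi^{-\ell}.$$

Divide by the cube volume $(2N)^{-\ell d_0}$. ∎

**Reduction.** In an all-query scheme, some seed covers at least $2/3$ of the hard caches. Take the most frequent string among them. This gives a set $\mathcal C$ of hard caches in one cell, with

$$\ln|\mathcal C|\ge Sd(\ln N-b\ln2-C).\tag{4}$$

To prove $b\ge\log_2N-C$, it therefore suffices to show that $\ln|\mathcal C|\le CSd$.

### 5.2 Arbitrary gates with at most $d$ page-ins

There are two difficulties. First, the string may contain parities, so a few reads may reveal many keys. We deal with this by passing to a token set whose information no much smaller set can carry. Second, the reads depend on the query, whereas Lemma 3 needs many queries answered from the same data. We deal with this by hiding the reads in a random sample.

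*Proof of Theorem 1(b) for $n\le d$.* Now $c_n=\min\{\tau\sqrt n,\ln2n\}$. Take $N=\lceil\sqrt d/c_n\rceil$ and write $\ln|\mathcal C|=\Lambda Sd$. We may assume $\Lambda\ge1$, and must show $\Lambda\le C$.

**Step 1: an extremal set of tokens.** For $R\subseteq\{1,\dots,S-1\}$, let $h(R)$ be the natural logarithm of the number of distinct restrictions $K_R$ with $K\in\mathcal C$. Choose a nonempty $F$ that maximizes $h(F)/\sqrt{|F|}$, and put $f=|F|/S$. Maximality gives

$$h(R)\le h(F)\sqrt{|R|/|F|}\quad\text{for every }R,\qquad h(F)\ge\frac{\Lambda d|F|}{\sqrt f}.\tag{5}$$

Since $h(F)\le|F|d\ln N\le|F|d^{3/2}$, we also have $f\ge1/d$.

**Step 2: chunks.** Let $\gamma=1/100$. Let $\ell$ be the least power of two that is at least $2n/\gamma$. Let $m$ be the least power of two that is at least $\ell/(\gamma f)$. Then $m\le Cn/f\le Cnd\le S$, so we may use groups of size $m$.

Within each group, cut the tokens of $F$ into *chunks* of exactly $\ell$ tokens, leaving fewer than $\ell$ over. There are at most $|F|/\ell$ chunks. There are at most $2\ell S/m\le2\gamma|F|$ leftover tokens.

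**Step 3: a transcript.** Choose one cache in $\mathcal C$ for each restriction to $F$, and let $K$ be uniform among these. The Shannon entropy of $K_F$, in nats, is then $h(F)$.

For each chunk $I$, draw an independent $y_I\sim\mu$ and run the test $(g,y_I)$ on $K$, where $g$ is the group containing $I$. Independently, let $W_0$ contain each token $t\ge1$ with probability $\gamma f$. Let $W$ be the union of $W_0$ and all tokens read by these tests. Then

$$\mathbb E|W|\le\gamma|F|+2n|F|/\ell\le2\gamma|F|.$$

The *transcript* is $(W,K_W)$. It does not include the $y_I$.

For a token set $R$, let $Y_g(R)$ be the set of $y$ for which the test $(g,y)$ on $K$ reads only inside $R$ and is calm. The seed and string are fixed, so $Y_g(R)$ is determined by $(R,K_R)$. It grows with $R$. Call a chunk in group $g$ *good* if

$$\mu(Y_g(W))\ge\pi:=\gamma(\gamma f)^{2n}.$$

**Step 4: most chunks are good.** Fix $K$ and a chunk $I\subseteq g$. Let $P(y)$ be the set read by the test $(g,y)$.

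Suppose the test of $I$ is calm but $I$ is not good. Then $R=W_0\cup P(y_I)\subseteq W$ satisfies $y_I\in Y_g(R)$ and $\mu(Y_g(R))<\pi$. For any fixed $y$ and $R\supseteq P(y)$,

$$\Pr[W_0\cup P(y)=R]=(\gamma f)^{-|P(y)|}\Pr[W_0=R].$$

So the probability that the test is calm and $I$ is not good is at most

$$\sum_{R:\ \mu(Y_g(R))<\pi}\mu(Y_g(R))\,(\gamma f)^{-2n}\Pr[W_0=R]\le\gamma.$$

By Lemma 2(a), the test fails to be calm with probability at most $\gamma$.

Let $B$ be the set of tokens of $F$ that lie in no good chunk. It is determined by the transcript. Counting the leftover tokens as well, $\mathbb E|B|\le4\gamma|F|$.

**Step 5: good chunks have few completions.** Fix a transcript and a good chunk $I\subseteq g$, and put $Y=Y_g(W)$. For each $y\in Y$, all caches in $\mathcal C$ consistent with the transcript receive the same two answers. These answers are calm, and they are accurate for all such caches.

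Let $X,X'$ be the payload matrices on $I$ of two such caches. Lemma 2(b) gives two bounds.

- Every row of $X-X'$ has $\|\cdot\|_Y\le2\ln4M$.
- If $O$ is the normalized Hadamard matrix of order $\ell$, every row of $O(X-X')$ has $\|\cdot\|_Y\le24\tau M/\sqrt\ell$.

Since $M\le Cn/f$ and $\ell\ge n$, the smaller bound is at most $Cc_n/f$. Since $n\le d$, we have $\ln(1/\pi)\le Cd\ln(2/f)$. Also $Nc_n\le2\sqrt d$. By Lemma 3, at most $\exp(C\ell d\ln(2/f))$ values of $K_I$ are consistent with the transcript.

**Step 6: entropy.** Describe $K_F$ by giving $W$, then $K_W$, then $K_B$, then the good chunks. This yields

$$h(F)\le S\ln2+\mathbb E\,h(W)+\mathbb E\,h(B)+Cd|F|\ln(2/f).$$

By (5) and Jensen's inequality,

$$\mathbb E\,h(W)+\mathbb E\,h(B)\le\big(\sqrt{2\gamma}+\sqrt{4\gamma}\big)h(F)\le\tfrac12h(F).$$

Also $S\le d|F|$. Hence $h(F)\le Cd|F|\ln(2/f)$. Comparing with (5) gives $\Lambda\le C\sqrt f\ln(2/f)\le C$. ∎

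### 5.3 The floor

*Proof of Proposition 1.* Take $N=\lceil1/\tau\rceil$ and the single group with $m=2^J$, so $M\le4000S$. Say that a test *passes* if it is calm and both answers are accurate. For each hard cache, a random seed and $y\sim\mu$ give a passing test with probability at least $\frac13-0.01\ge0.3$.

Draw a uniform hard cache, a seed, and independent $y_1,\dots,y_{d_0}\sim\mu$. By Jensen's inequality, all $d_0$ tests pass with probability at least $0.3^{d_0}$.

Let $Q$ be the matrix with columns $y_i$. Then $|\det Q|$ is the product of the distances from each $y_i$ to the span of its predecessors. Conditionally, each distance is the length of a projection $\Pi_jy_i$ onto a subspace of dimension $j=d_0-i+1$. Write $y_i$ as a radius times a normalized Gaussian vector. The chi moments $\mathbb E\chi_j^{-1/2}\asymp j^{-1/4}$ then give $\mathbb E\|\Pi_jy_i\|^{-1/2}\le C(d_0/j)^{1/4}$. Therefore

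$$\mathbb E|\det Q|^{-1/2}\le C^{d_0}(d_0^{d_0}/d_0!)^{1/4}\le C^d.$$

By Markov's inequality, $|\det Q|\ge e^{-Cd}$ except with probability $0.3^{d_0}/2$. So we can fix a seed and a matrix $Q$ with $|\det Q|\ge e^{-Cd}$ such that all tests pass on a fraction at least $0.3^{d_0}/2$ of the hard caches.

Among these caches, fix the most frequent string, and then the most frequent sequence of payloads read. The tests make at most $2nd$ reads, so there are at most $N^{2nd^2}\le e^{Sd}$ such sequences. The resulting set $\mathcal C$ satisfies (4), and all its members receive the same answers. By Lemma 2(b), any two members satisfy

$$\sum_t\|Q^\top(x_t-x'_t)\|_1\le C\tau Sd.$$

Center a cube of side $\frac1{2N}$ at each member, in dimension $L=(S-1)d_0$. These cubes have disjoint interiors. A uniform offset $E$ has $\mathbb E\sum_t\|Q^\top E_t\|_1\le\tau Sd$. So applying $Q^\top$ to every token maps at least half of each cube into one common $\ell_1$ ball of radius $C\tau Sd$.

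An $\ell_1$ ball of radius $r$ has volume $(2r)^L/L!$, which here is at most $(C\tau)^L$. Hence

$$|\mathcal C|\le2(2N)^L(C\tau)^L\,|\det Q|^{-(S-1)}\le e^{CSd}.\qquad∎$$

If $n>d$ and $\tau\sqrt d\le\ln2n$, then $b_n=\log_2(1/\tau)$. Every all-query scheme is fixed-query, so this completes Theorem 1(b).

### 5.4 Local and token-wise gates

The two remaining proofs share a setup. Take $\mathcal C$ from the reduction in Sec. 5.1, and let $T_t$ be the set of payloads of token $t$ in $\mathcal C$. Then $\ln|\mathcal C|\le\sum_t\ln|T_t|$.

Fix one $K\in\mathcal C$ and a group size. Call $t\in g$ *busy* if the test $(g,y)$ on $K$ reads $t$ with $\mu$-probability above $\frac12$. Each group has at most $4n$ busy tokens. For any other $t$, let $Y_t$ be the set of $y$ for which the test is calm and does not read $t$. By Lemma 2(a), $\mu(Y_t)\ge0.49$.

*Proof of Theorem 1(c).* By part (b), we may assume $n>d$ and $c_n=\ln2n$. Take $N=\lceil\sqrt d/\ln2n\rceil$, and let $m$ be the least power of two that is at least $nd$. Then $m\le S$ and $\ln4M\le C\ln2n$.

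There are at most $8nS/m\le8S/d$ busy tokens, and each has $\ln|T_t|\le d^{3/2}$.

Let $t$ be any other token, and let $y\in Y_t$. By locality, the answers stay accurate when $x_t$ is replaced by any member of $T_t$. By Lemma 2(b), $T_t$ has diameter at most $2\ln4M$ in $\|\cdot\|_{Y_t}$. Lemma 3 with $\ell=1$ gives $\ln|T_t|\le Cd$. Summing over tokens, $\ln|\mathcal C|\le CSd$. ∎

*Proof of Theorem 2.* Take $N=\lceil\sqrt d/\tau\rceil$ and the single group with $m=2^J$. The busy tokens contribute at most $4nd\ln N\le4Sd$ to $\sum_t\ln|T_t|$.

For the other tokens, put

$$\omega_t(y)=\max_{x,x'\in T_t}\langle y,x-x'\rangle,\qquad\bar\omega_t=\int_{Y_t}\omega_t\,d\mu.$$

Fix a calm test. Form two caches from $K$ by replacing every payload that the test does not read: once by a maximizer of $\langle y,\cdot\rangle$ on $T_t$, and once by a minimizer. The scheme is token-wise, so the answers are accurate for both. Lemma 2(b) gives $\sum_{t\text{ unread}}\omega_t(y)\le24\tau M$. Integrating over calm $y$ gives $\sum_t\bar\omega_t\le C\tau S$.

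By Markov's inequality, the set $\{y\in Y_t:\omega_t(y)\le4\bar\omega_t\}$ has measure at least $0.24$. Lemma 3 with $\ell=1$ gives $\ln|T_t|\le Cd(1+\bar\omega_t/\tau)$. Summing over tokens, $\ln|\mathcal C|\le CSd$. ∎

## 6 Analysis

### 6.1 Regime statement

1. **Guarantee.** The results concern the attention distribution of one head. They do not address value quantization or task quality. A scheme that only has to approximate the attention output may need fewer bits.
2. **Workload.** The lower bounds are worst-case over caches and queries, with a hard page-in budget per query. They are consistent with the gains that per-token witnesses show on real traffic [3].
3. **Scale.** Theorems 1(a) and 3 hold in every dimension. The lower bounds are asymptotic, and $d=128$ lies outside (R). We report no experiments.
4. **Quantizer.** Theorem 3 assumes the stated norm bounds, one fixed step, no clipping and truly independent dither. It does not directly cover the data-dependent scales of the kernels in [1].

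### 6.2 Open problems

**(1) Non-local gates beyond $d$ page-ins.** For $n>d$ with $\ln2n<\tau\sqrt d$, our matching lower bound requires locality. Step 5 of Sec. 5.2 uses $n\le d$, because hiding the reads of one query costs order $n$ nats of query entropy. We do not know whether a non-local gate can do better in this range.

**(2) An efficient shared witness.** Can a polynomial-time encoder achieve Corollary 1?

**(3) Expected traffic.** Does the same rate hold when $n$ bounds the expected number of page-ins over the seed?

## 7 Conclusion

With $n$ page-ins, a dithered cache with bounded keys and queries can tolerate residuals of norm proportional to $\min\{\tau\sqrt n,\tau\sqrt d,\ln2n\}$ and remain accurate on every query. Under the conditions of Theorem 1, no encoder improves the resulting rate by more than a constant number of bits per coordinate. The saving arises because one query cannot align with many independent residuals at once. A per-token witness discards that fact, and the capped-weight meter uses it.
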